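# The Price of Monotone Task Weights in Two-Stage Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task Learning-to-Defer (L2D) trains a rejector on a weighted sum of task costs, and the designer raises a weight in order to improve the corresponding task. We ask how many examples are needed to guarantee that raising a weight never increases that task's expected test cost. With $J$ experts and $d$ possible inputs, empirical risk minimization reaches excess risk $\varepsilon$ from $O(d\log(J+1)/\varepsilon^2)$ examples, but it lacks this guarantee at every sample size. We show that, for learners trained on the weighted cost, the guarantee has sample complexity $\widetilde\Theta(d\sqrt J/\varepsilon^2)$. If violations of size $\delta$ are tolerated, $\sqrt J$ is replaced by $\min\{\sqrt J,\log(1/\delta)\}$. The lower bound uses one classification task and one regression task. The upper bound holds for any number of tasks. Keeping two tasks' costs separate during training removes the factor $\sqrt J$. With sufficiently many tasks, every learner that obeys the law of demand pays it.

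## 1. Introduction

Learning-to-Defer allocates each query to a model or to one of several experts (Madras et al., 2018; Mozannar & Sontag, 2020). In the two-stage setting these agents are fixed, and only the rejector is trained. Montreuil et al. (2025) extend this setting to queries with a classification part and a regression part. For separable objectives they use the cost $\lambda^{\rm cla}c^{\rm cla}+\lambda^{\rm reg}c^{\rm reg}$, and they suggest a larger $\lambda^{\rm cla}$ when classification matters more.

This advice is correct for the Bayes rejector. A trained rejector may behave differently, because raising a weight amplifies the noise of a task together with its signal. Consistency does not prevent the favored task from getting worse.

*Can a learner guarantee that raising a task's weight never hurts that task, and at what cost in examples?* To our knowledge, this question has not been studied in L2D. Our contributions are as follows.

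(i) **Lower bound.** A monotone learner trained on the weighted cost needs $\Omega(d\sqrt J/\varepsilon^2)$ examples. The dependence on the number of experts is thus exponentially worse than for unconstrained learning.

(ii) **Matching learner.** We attain this bound up to logarithmic factors, with exact monotonicity and a fixed sample size. We also determine the trade-off with the tolerated violation.

(iii) **Role of scalarization.** With two tasks whose costs are kept separate, any learner can be made monotone with $\widetilde O(\varepsilon^{-5/2})$ extra examples, whatever the rejector class. With many tasks, the lower bound returns for every learner obeying the law of demand.

## 2. Related Work

**Two-stage Learning-to-Defer.** Post-hoc rejectors were developed for classification by Narasimhan et al. (2022) and Mao et al. (2023), for regression by Mao et al. (2024), and for both tasks by Montreuil et al. (2025). Charusaie & Samadi (2024) characterize optimal deferral under several objectives. Recent work studies the difficulties that surrogates meet with many experts (Liu et al., 2026; Montreuil et al., 2026). These guarantees concern a fixed objective, whereas ours compare one learner across objectives.

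**Monotone learning.** Viering et al. (2019) asked whether expected risk can be made monotone in the sample size. Bousquet et al. (2022) showed that for classification this costs little. We find that monotonicity in the task weights can be expensive.

**Exact selection from samples.** The closest earlier result comes from mechanism design, where cyclic monotonicity characterizes truthful implementation (Rochet, 1987). The exponential Bernoulli race of Dughmi et al. (2017) samples exactly from the softmax of $N$ unknown means, which gives a monotone rule. It uses a random, unbounded number of independent draws, each from one candidate. Agents' costs on an example are correlated, so in L2D each draw consumes a fresh example. Any method that reads one candidate per example needs $\Omega(N/\varepsilon^2)$ examples (Mannor & Tsitsiklis, 2004). Our rule uses a fixed budget of $\widetilde O(\sqrt N/\varepsilon^2)$.

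**Techniques.** We reduce the lower bound to the approximate degree of AND (Nisan & Szegedy, 1994). The upper bound follows the strategy of approximating a functional by a polynomial and estimating its monomials without bias (Lepski et al., 1999; Cai & Low, 2011). Absorbing a small violation by mixing in a strictly monotone rule is in the spirit of Nissim et al. (2012). The main additional difficulty is that our estimate must be a probability vector on every sample.

## 3. Preliminaries

**Multi-task scenario.** The agents are $\mathcal A=\{0,\dots,J\}$, where $0$ is the model and $J\ge1$. With $M$ tasks, an example is $(x,c^1,\dots,c^M)\sim\mathcal D$. The vector $c^k\in[0,1]^{\mathcal A}$ lists the agents' costs on task $k$. Predictions may be random given $x$, and $\mathcal D$ is arbitrary.

A randomized rejector $\pi$ maps inputs to distributions on $\mathcal A$. Its risks are
$$\mathcal E_k(\pi)=\mathbb E\langle c^k,\pi(x)\rangle,\qquad \mathcal E_\lambda(\pi)=\sum_k\lambda_k\mathcal E_k(\pi),$$
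where $\lambda\ge0$ and $\|\lambda\|_1\le1$. A querying fee for expert $j$ is the weight of a task whose cost is the unit vector $e_j$.

**Learners.** A learner $\mathsf A$ maps $\lambda$ and a sample $S\sim\mathcal D^n$ to a randomized rejector. It has *accuracy* $\varepsilon$ for a class $\mathcal R$ if, for all $\mathcal D$ and $\lambda$,
$$\mathbb E\,\mathcal E_\lambda(\mathsf A(S,\lambda))\le\inf_{r\in\mathcal R}\mathcal E_\lambda(r)+\varepsilon.$$
It is *scalarized* if it sees only $\lambda$ and the pairs $(x_i,\sum_k\lambda_kc_i^k)$. The algorithm of Montreuil et al. (2025) is scalarized. We write $\mathcal R_{\rm all}$ for the class of all rejectors and $\Delta_N$ for the probability simplex in $\mathbb R^N$.

**Definition 3.1 (Monotone response).** Let $L_k(\lambda)=\mathbb E\,\mathcal E_k(\mathsf A(S,\lambda))$. Each property below is required for every $\mathcal D$.

1. The learner is *$\delta$-monotone* if $L_k(\lambda')\le L_k(\lambda)+\delta$ whenever $\lambda'$ is obtained from $\lambda$ by raising $\lambda_k$. It is *monotone* if $\delta=0$.
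2. It obeys the *law of demand* if $\langle\lambda'-\lambda,L(\lambda')-L(\lambda)\rangle\le0$ for all $\lambda,\lambda'$.
3. It has a *concave potential* if $L$ is the gradient of a concave function of $\lambda$.

A concave potential implies the law of demand, which implies monotonicity.

## 4. Monotone Multi-Task L2D: Theoretical Analysis

### 4.1 Failure of Standard Training

With a restricted class, the log-softmax deferral surrogate can reverse the effect of the weights even with infinite data. Take one expert and scores with $r(x,1)-r(x,0)=ax$. The surrogate is
$$c_1\log(1+e^{ax})+c_0\log(1+e^{-ax}).$$
By convexity, the optimal $a$ has the sign of $\mathbb E[x(c_0-c_1)]$.

With probability $3/4$, let $x=1$, $c^{\rm cla}=(1,0)$ and $c^{\rm reg}=(0,1)$. Otherwise let $x=9$ and exchange the two cost vectors. Then $\mathbb E[x(c_0-c_1)]=\frac32(\lambda^{\rm reg}-\lambda^{\rm cla})$. Raising $\lambda^{\rm cla}$ past $\lambda^{\rm reg}$ therefore increases the classification error from $1/4$ to $3/4$.

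An unrestricted class does not restore monotonicity on finite samples. Call a learner *scale-free* if multiplying $\lambda$ by a positive constant does not change its output.

**Proposition 4.1 (Scale-free learners).** *Take one input, one expert, two tasks and any $n$. The expected output of a monotone scale-free learner is the same for all positive weights.*

The proof is in Appendix B. On a single input, both empirical risk minimization and the empirical log-softmax surrogate prefer the agent of least empirical cost. This rule is scale-free and depends on the weights, so it is not monotone for any $n\ge1$.

### 4.2 Lower Bound

**Theorem 4.2 (Cost of monotonicity).** *Let $|\mathcal X|=d$, $0<\varepsilon\le1/48$ and $0\le\delta\le1/2$. Every scalarized $\delta$-monotone learner for two tasks with accuracy $\varepsilon$ for $\mathcal R_{\rm all}$ has*
$$n\ \ge\ c\,\frac d{\varepsilon^2}\,\min\Big\{\sqrt J,\ \frac{\log(1/\delta)}{\log(dJ/\varepsilon)}\Big\}.$$
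*Here $c>0$ is absolute and $\log(1/0)=\infty$. The bound holds even if the first task has 0–1 costs.*

The proof is in Appendix C. A monotone learner must ignore the weight of a task on which all agents are equally good. Such a task can add arbitrary correlated noise, so the expected output can depend only on the mean costs. It is then a polynomial in those means. At scale $\varepsilon$, this polynomial is close to one of degree $O(n\varepsilon^2/d)$. Deciding whether the model beats all $J$ experts requires degree $\Omega(\sqrt J)$.

### 4.3 A Matching Learner

A *selector* is a map $T:([0,1]^N)^n\to\Delta_N$. It receives i.i.d. cost vectors for $N$ candidates. Their coordinates may be arbitrarily dependent, and we denote their mean by $\mu$. Define
$$\theta=\frac{4\log N}\varepsilon,\qquad\Psi(\mu)=-\frac1\theta\log\sum_{r=1}^Ne^{-\theta\mu_r}.$$
The function $\Psi$ is concave. Its gradient lies in $\Delta_N$ and satisfies $\langle\nabla\Psi(\mu),\mu\rangle\le\min_r\mu_r+\varepsilon/4$.

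**Theorem 4.3 (Monotone selection).** *Let $N\ge2$ and $\varepsilon,\delta\in(0,1/2]$. The following selectors exist. Both satisfy $\langle\mathbb ET,\mu\rangle\le\min_r\mu_r+\varepsilon$ for every cost distribution.*

*(a) A selector with $n=O(\sqrt N\varepsilon^{-2}\log^6(N/\varepsilon))$ and $\mathbb ET=\nabla V(\mu)$, where $V$ is a fixed polynomial that is concave on $[0,1]^N$.*

*(b) A selector with $n=O(\varepsilon^{-2}\log^2N\,\log(N/(\varepsilon\delta)))$ and $\|\mathbb ET-\nabla\Psi(\mu)\|_1\le\delta$.*

The algorithm for (a) is in Appendix A and the proof is in Appendix D. We approximate $\Psi$ by a polynomial of degree $\widetilde O(\sqrt N/\varepsilon)$ on a complex neighborhood of the cube. Our estimate of its gradient is an average of values at randomly reweighted complex sample means. These points concentrate in the neighborhood, which keeps the estimate close to the simplex on every sample.

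**Corollary 4.4 (Sample complexity).** *For any number of tasks, there are scalarized learners with a concave potential and accuracy $\varepsilon$ that use*

- *$\widetilde O(\sqrt{|\mathcal R|}/\varepsilon^2)$ examples for a finite class $\mathcal R$ on any input space;*
- *$O(d\sqrt J\varepsilon^{-2}\log^6(J/\varepsilon))$ examples for $\mathcal R_{\rm all}$ on $d$ inputs.*

*In the setting of Theorem 4.2, the optimal sample size is*
$$\widetilde\Theta\Big(\frac d{\varepsilon^2}\min\{\sqrt J,\log(1/\delta)\}\Big),$$
*where $\widetilde\Theta$ hides only powers of $\log(dJ/\varepsilon)$.*

The proof is in Appendix E. Polynomially small violations cost only logarithmic factors. The cost grows as the tolerance shrinks, and it saturates when $\log(1/\delta)$ reaches about $\sqrt J$.

### 4.4 Learners That Keep the Tasks Separate

**Theorem 4.5 (Role of scalarization).**

*(a) Let $\mathcal R$ be any class, let $M\ge2$ be fixed, and let $0<\varepsilon\le1/2$. Any learner with accuracy $\varepsilon_0$ can be turned into one with a concave potential and accuracy $\varepsilon_0+2\varepsilon$, using $\widetilde O(\varepsilon^{-(M+3)/2})$ extra examples.*

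*(b) Let $|\mathcal X|=d$ and $0<\varepsilon\le1/16$. There is $M_0(d,J,\varepsilon)$ with the following property. For $M\ge M_0$, every learner that obeys the law of demand and has accuracy $\varepsilon$ for $\mathcal R_{\rm all}$ has $n\ge c\,d\sqrt J/\varepsilon^2$, where $c>0$ is absolute.*

The proof is in Appendix F. Part (a) applies to surrogate training as a black box. For two tasks, applied to empirical risk minimization, it gives a monotone learner with
$$O(d\log(J+1)/\varepsilon^2)+\widetilde O(\varepsilon^{-5/2})$$
examples. In the classification–regression setting, the factor $\sqrt J$ is therefore caused by summing the costs before training.

## 5. Conclusion

A task weight need not move a trained rejector in the intended direction. For learners trained on the weighted cost, guaranteeing the direction changes the dependence on the number of experts from $\log J$ to $\sqrt J$, up to logarithmic factors.

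Our results concern sample size, and we claim no efficient implementation of the selectors. We have not determined the exact logarithmic factors, an explicit value of $M_0$, or the optimal scalarized sample size for general rejector classes.

## Impact Statement

This work is theoretical. Its guarantees hold in expectation over the training sample and do not certify an individual trained system.

## A. Algorithm

Let $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$. The polynomial $W$ and the integer $m$ are constructed in Appendix D. They depend only on $N$ and $\varepsilon$.

**Algorithm 1 (Monotone selector).** The input is $C_1,\dots,C_{2m}\in[0,1]^N$.

1. Center the costs: $X_i=\Pi C_i\in[-1,1]^N$.
2. Let $P=\nabla W$, and let $\check P_a$ be the symmetric multilinear form of its homogeneous part $P_a$ of degree $a$. Compute
$$Q_P=\sum_{\kappa=0}^{2m}\frac{e^{-m}m^\kappa}{\kappa!}\sum_{a\ge0}m^{-a}\sum_{\substack{i_1,\dots,i_a\le\kappa\\ \text{distinct}}}\check P_a(X_{i_1},\dots,X_{i_a}).\tag{1}$$
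3. Return
$$T=\Big(1-\frac\varepsilon2\Big)\Big(\frac{\mathbf 1}N+\Pi Q_P\Big)+\frac\varepsilon2\cdot\frac{\mathbf 1-X_1/2}N.\tag{2}$$

## B. Proof of Proposition 4.1

Let $p(a;\mathcal D)$ be the expected probability of deferring when $\lambda_1/\lambda_2=a$. Fix $0<a<a'$.

Suppose first that the expert has strictly smaller mean cost on both tasks. For small $u>0$, moving from $(au,u)$ to $(a'u,u)$ raises $\lambda_1$, so $p(a';\mathcal D)\ge p(a;\mathcal D)$. Moving from $(u,u/a')$ to $(u,u/a)$ raises $\lambda_2$, which gives the reverse inequality.

For general $\mathcal D$, let $\mathcal D_s$ draw the example $c^1=c^2=(1,0)$ with probability $s$, and draw from $\mathcal D$ otherwise. The difference $p(a';\mathcal D_s)-p(a;\mathcal D_s)$ is a polynomial in $s$. It vanishes for $s>1/2$ by the first case, and hence also at $s=0$. ∎

## C. Proof of Theorem 4.2

We use two classical results.

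- **Approximate degree** (Nisan & Szegedy, 1994). A real polynomial within $1/3$ of the AND of $J$ bits at every Boolean point has degree at least $\sqrt{J/6}$.
- **V. Markov's coefficient bound** (see Natanson, 1964). If a real polynomial of degree at most $n$ is bounded by $1$ in absolute value on $[-1,1]$, then its coefficient of $t^a$ has absolute value at most $n^a/a!$.

In this appendix, a *rule* maps $n$ i.i.d. pairs $(x_i,C_i)$ to a randomized rejector. Inputs are uniform on $\mathcal X$, and $C\in[0,1]^{\mathcal A}$ has finite support. A rule is *$\gamma$-invariant* if, at every input, its expected probability of choosing agent $0$ differs by at most $\gamma$ between distributions with the same conditional means $\mathbb E[C\mid x]$.

**Lemma C.1.** *Suppose a $\gamma$-invariant rule has expected excess risk at most $\varepsilon\le1/16$ on all such distributions. Put $t_0=16\varepsilon$ and $D=\lfloor256e\,nt_0^2/d\rfloor$. Then $D\ge1$, and either $D\ge\sqrt{J/6}$ or $60e\,\gamma\,(nJ)^D\ge1$.*

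*Proof.* For $b\in\{\pm1\}^J$, write $\bar b=(0,b)$. Let $\mathcal P_{b,t}$ give probabilities $(1\pm t)/2$ to the vectors $(\mathbf 1\pm\bar b)/2$. Its mean is $(\mathbf 1+t\bar b)/2$. Let $\mathcal H=\{\mathcal P_{b,t_0}:b\in\{\pm1\}^J\}$.

*Reduction to one input.* Given a prior on $\mathcal H$, define a selector that receives $K\sim\mathrm{Bin}(n,1/d)$ cost vectors. It assigns them to a uniformly random input. It simulates $n-K$ examples at the other inputs, whose cost distributions it draws independently from the prior. It shuffles the examples, runs the rule, and returns the output at the chosen input.

This selector is $\gamma$-invariant, and its excess risk averaged over the prior is at most $\varepsilon$. Since $\mathcal H$ is finite, the minimax theorem gives a finite mixture $T$ of such selectors with excess risk at most $2\varepsilon$ on every member of $\mathcal H$. The mixture is still $\gamma$-invariant.

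*Small high-order terms.* Under $\mathcal P_{b,t}$, write
$$\phi_b(t)=\mathbb ET_0=\sum_{a\le n}\phi_{b,a}t^a.$$
At $t=t_0$, the model has mean cost $1/2$ and expert $j$ has mean cost $1/2+8\varepsilon b_j$. Hence $\phi_b(t_0)\ge3/4$ if $b=\mathbf 1$, and $\phi_b(t_0)\le1/4$ otherwise.

Given $K$ and $b$, the output $T_0$ is a $[0,1]$-valued function of $K$ signs. The coefficient of $t^a$ in its expectation is the sum of its Fourier coefficients of level $a$. By Parseval and Cauchy–Schwarz, this sum has absolute value at most $\binom Ka^{1/2}$. Since $\mathbb E\binom Ka=\binom nad^{-a}$, we get $|\phi_{b,a}|\le(en/(da))^{a/2}$ for $a\ge1$. Therefore
$$\sum_{a>D}|\phi_{b,a}|t_0^a\le\sum_{a\ge1}16^{-a}=\frac1{15}.\tag{3}$$
We have $\phi_{\mathbf 1}(t_0)\ge3/4$ and $\phi_{\mathbf 1}(-t_0)=\phi_{-\mathbf 1}(t_0)\le1/4$. So (3) forces $D\ge1$.

*Low-order terms are nearly polynomial in $b$.* For $y\in[-1/J,1/J]^J$, give probability $(1/J\pm y_j)/2$ to $(\mathbf 1\pm e_j)/2$, for $j=1,\dots,J$. This distribution has mean $(\mathbf 1+(0,y))/2$. Under it, $F(y)=\mathbb ET_0$ is a polynomial of degree at most $n$. Let $F_a$ be its homogeneous parts.

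Invariance gives $|\phi_b(t)-F(tb)|\le\gamma$ for $|t|\le1/J$. Markov's bound then gives
$$|\phi_{b,a}-F_a(b)|\le\gamma(nJ)^a/a!.$$
Thus $\sum_{a\le D}t_0^aF_a(b)$ approximates $1_{b=\mathbf 1}$ within $\frac14+\frac1{15}+e\gamma(nJ)^D$. If the last term is below $1/60$, the error is below $1/3$, and so $D\ge\sqrt{J/6}$. ∎

*Proof of Theorem 4.2.* Let $(x,C)$ have conditional mean $\mu(x)$. Given $x$, draw $c^1$ independently of $C$, with independent Bernoulli coordinates of means $\mu(x)$. Put
$$c^2=(\mathbf 1+C-c^1)/2\in[0,1]^{\mathcal A}.$$
Call the resulting distribution $\mathcal D$. It satisfies $\mathbb E[c^2\mid x]=\mathbf 1/2$.

At $\lambda=(1/3,0)$ the weighted cost is $c^1/3$, whose law depends only on $\mu$. At $\lambda'=(1/3,2/3)$ it is $(\mathbf 1+C)/3$. Running the scalarized learner at $\lambda'$ therefore defines a rule for $C$ with excess risk at most $3\varepsilon$.

We show that this rule is nearly invariant. Fix an input $x$, and let $p(\lambda;\mathcal D)$ be the learner's expected output at $x$. Take $u\in\{e_0,\mathbf 1-e_0\}$. Let $\mathcal D_s$ draw the example $(x,0,u)$ with probability $s$, and draw from $\mathcal D$ otherwise. Under $\mathcal D_s$,
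$$L_2(\cdot)=\frac{1-s}2+s\langle u,p(\cdot\,;\mathcal D_s)\rangle.$$
Monotonicity gives $\langle u,p(\lambda';\mathcal D_s)-p(\lambda;\mathcal D_s)\rangle\le\delta/s$. The total variation distance between $\mathcal D_s^n$ and $\mathcal D^n$ is at most $ns$. Using both choices of $u$, we obtain
$$|p_0(\lambda';\mathcal D)-p_0(\lambda;\mathcal D)|\le\inf_{0<s\le1}\Big(\frac\delta s+2ns\Big)\le3n\sqrt\delta.$$
Since $p(\lambda;\mathcal D)$ depends only on $\mu$, the rule is $6n\sqrt\delta$-invariant.

Apply Lemma C.1 with $3\varepsilon$. It gives $1\le D=O(n\varepsilon^2/d)$, and either $D\ge\sqrt{J/6}$ or $\log(1/\delta)=O(D\log(2nJ))$. We may assume $n\le d\sqrt J/\varepsilon^2$, since otherwise the theorem holds. Then $\log(2nJ)=O(\log(dJ/\varepsilon))$, and the bound follows. ∎

## D. Proof of Theorem 4.3

Let $\ell=\lceil C_0\log(N/\varepsilon)\rceil$, $\rho=1/(4\theta\ell)$ and $\eta=\varepsilon/(8N^2)$. Call a quantity *negligible* if it is at most $2^{-\ell}$ times a fixed polynomial in $N$, $1/\varepsilon$ and $\ell$. Only finitely many such bounds occur. We choose the absolute constant $C_0$ large enough that each is at most $\min\{\eta,\ell^{-4}\}$.

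For $i=1,2$, let $\Sigma_i=\{Z\in\mathbb C:|\arg Z|\le i/\ell\}\cup\{0\}$. A sum of elements of $\Sigma_1$ lies in $\Sigma_1$. Its modulus is at least that of each term, because the pairwise angles are acute. In particular, $\Psi$ is holomorphic on
$$U=\{z\in\mathbb C^N:\|\mathrm{Re}\,z\|_\infty\le4,\ \|\mathrm{Im}\,z\|_\infty\le\rho\}.$$
On $U$, the coordinates of $\nabla\Psi$ lie in $\Sigma_2$ and sum to one. Hence
$$\mathrm{Re}\,\nabla\Psi(z)\in\Delta_N\qquad(z\in U).\tag{4}$$

### D.1 Polynomial approximation

**Lemma D.1.** *There is a real polynomial $W$ of degree $k=O(\sqrt N\theta\ell^3)$ such that $\sup_U|W-\Psi|$ is negligible.*

*Proof.* *Step 1: a cutoff function of slow growth.* Let $I_\ell=\int_0^\infty e^{-u^\ell}du=\Gamma(1+1/\ell)>2/3$. Define
$$f(Z)=\frac1{I_\ell}\int_0^\infty\cos(u\sqrt Z)\,e^{-u^\ell}du,\qquad g=f^\ell.$$
Both functions are entire and real on the real line, and $g(0)=1$.

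For $Z=s^2e^{2i\alpha}\in\Sigma_2$ with $s>0$, we have $\cos(\ell\alpha)\ge1/2$. Rotating the contour gives
$$f(Z)=\frac{e^{-i\alpha}}{I_\ell}\int_0^\infty\cos(us)\exp(-u^\ell e^{-i\ell\alpha})\,du.$$
Taking absolute values gives $|f(Z)|\le2^{1/\ell}$. Integrating by parts gives $|f(Z)|\le2/(I_\ell s)\le3/s$. Therefore
$$|g|\le2\ \text{ on }\Sigma_2,\qquad|g(Z)|\le2^{-\ell}\ \text{ for }Z\in\Sigma_2,\ |Z|\ge36.\tag{5}$$

Now let $Z$ be any complex number with $|Z|=s^2\le600N$. Then $2s\le2^{\ell-1}$. Considering $u\le2$ and $u>2$ separately shows that $us\le2s+u^\ell/2$. It follows that
$$|g(Z)|\le2e^{2\ell\sqrt{|Z|}}\qquad(|Z|\le600N).\tag{6}$$
By Cauchy's estimates, a Taylor polynomial $\tilde g$ of degree $O(\ell\sqrt N)$ is within $2^{-\ell}$ of $g$ on $|Z|\le150N$.

A point within $\ell^{-4}$ of $\Sigma_1$ either lies in $\Sigma_2$ or has modulus at most $\ell^{-2}$. By (5) and (6), $|g|\le15$ at such points. The Schwarz lemma gives
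$$|g(Z')-g(Z)|\le30\ell^4|Z'-Z|\qquad(Z\in\Sigma_1,\ |Z'-Z|\le\ell^{-4}).\tag{7}$$

*Step 2: an integral formula for $\Psi$.* Let $\tau=4\theta+\log N+\ell$ and $G(v)=\int_{-\tau}^\tau g(e^{v+t})\,dt$. Then
$$G'(v)=g(e^{v+\tau})-g(e^{v-\tau}).$$
By (5) and (7), $G'+1$ is negligible on the rectangle $|\mathrm{Re}\,v|\le4\theta+\log N$, $|\mathrm{Im}\,v|\le1/\ell$. This rectangle contains $0$, and it contains $v=-\theta\Psi(z)$ for every $z\in U$. Up to a negligible error, therefore,
$$\theta\,\Psi(z)=\int_{-\tau}^\tau g\Big(\sum_re^{t-\theta z_r}\Big)dt-G(0).\tag{8}$$

*Step 3: capping the summands.* For $y\in\Sigma_1$, put $w=(y/144)^\ell$ and $\sigma(y)=y(1+w)^{-1/\ell}$. Since $|\arg w|\le1$, the argument of $1+w$ lies between $0$ and $\arg w$. Also
$$\max\{1,|w|\}\le|1+w|\le2\max\{1,|w|\}.$$
Hence $\sigma(y)\in\Sigma_1$ and $\frac12\min\{|y|,144\}\le|\sigma(y)|\le144$. If $|y|\le72$, then $|\sigma(y)-y|\le144\cdot2^{-\ell}$.

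For $y_1,\dots,y_N\in\Sigma_1$, the difference $g(\sum_ry_r)-g(\sum_r\sigma(y_r))$ is negligible. If all $|y_r|\le72$, this follows from (7). Otherwise both sums have modulus at least $36$, and it follows from (5).

*Step 4: approximating the summands.* The function $h_t(\zeta)=\sigma(e^{t-\theta\zeta})$ is holomorphic and bounded by $144$ on the strip $|\mathrm{Im}\,\zeta|\le4\rho$. Define $a$ by $8\sinh a=4\rho$. The Bernstein ellipse of $[-8,8]$ with parameter $e^a$ lies in this strip. The $j$-th Chebyshev coefficient of $h_t$ therefore has modulus at most $288e^{-aj}$ (Trefethen, 2013, Theorem 8.1).

Inside the ellipse with parameter $e^{a/2}$, the $j$-th Chebyshev polynomial has modulus at most $e^{aj/2}$. This ellipse has semi-axes at least $8$ and $4\rho/3$, so it contains the rectangle $|\mathrm{Re}\,\zeta|\le4$, $|\mathrm{Im}\,\zeta|\le\rho$. Truncating at degree $O(\ell/a)=O(\theta\ell^2)$ gives a real polynomial $\tilde h_t$ with negligible error on the rectangle, uniformly in $t$.

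Finally, set
$$W(z)=\frac1\theta\Big(\int_{-\tau}^\tau\tilde g\Big(\sum_r\tilde h_t(z_r)\Big)dt-G(0)\Big).$$
This polynomial has the stated degree. On $U$, the argument of $\tilde g$ has modulus at most $145N$. The error is negligible by (7), (8), Step 3, and the accuracy of $\tilde g$ and $\tilde h_t$. ∎

**Lemma D.2.** *Let a polynomial $F$ of degree at most $k$ satisfy $|F|\le B$ on $[-3,3]^N$. Then $|F(x+\xi)|\le Be^{k\|\xi\|_\infty}$ for all $x\in[-2,2]^N$ and $\xi\in\mathbb C^N$.*

*Proof.* Let $s=\|\xi\|_\infty>0$, $u=\mathrm{Re}\,\xi/\cosh s$ and $v=\mathrm{Im}\,\xi/\sinh s$. Then $u_r^2+v_r^2\le1$ for each $r$. So $\varphi(\alpha)=F(x+u\cos\alpha+v\sin\alpha)$ is a trigonometric polynomial of degree at most $k$, bounded by $B$ on the real line. The maximum principle gives $|F(x+\xi)|=|\varphi(is)|\le Be^{ks}$. ∎

### D.2 The estimator as a complex average

Let $\kappa\sim\mathrm{Poisson}(m)$. Independently, let $w_1,w_2,\dots$ be i.i.d. copies of $2e^{i\alpha}$, where $\alpha$ has density $(1+\cos\alpha)/(2\pi)$ on $[-\pi,\pi]$. Then $\mathbb Ew_1=1$ and $\mathbb Ew_1^a=0$ for $a\ge2$. When $\kappa\le2m$, put $Y=\frac1m\sum_{i\le\kappa}w_iX_i$.

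**Lemma D.3.** *Let $P$ be a real polynomial map of degree at most $m/2$, let $X_1,\dots,X_{2m}\in[-1,1]^N$, and define $Q_P$ by (1).*

1. *$Q_P=\mathbb E_{\kappa,w}[1_{\kappa\le2m}P(Y)]$.*
2. *If the $X_i$ are i.i.d. with mean $\nu$, then $\mathbb EQ_P=\sum_a\gamma_aP_a(\nu)$, where $\gamma_a=\Pr(\kappa\le2m-a)\ge1-e^{-m/10}$.*
3. *Fix $\kappa\le2m$, and let the $X_i$ be either fixed or independent. Then $\Pr(\|Y-\mathbb EY\|_\infty\ge s)\le4Ne^{-ms^2/32}$.*

*Proof.* Expand $P_a(Y)$ multilinearly. Terms with a repeated index have mean zero over $w$, which proves (1).

For distinct indices, independence gives $\mathbb E\check P_a(X_{i_1},\dots,X_{i_a})=P_a(\nu)$. Moreover,
$$m^{-a}\,\mathbb E[\kappa(\kappa-1)\cdots(\kappa-a+1)1_{\kappa\le2m}]=\gamma_a.$$
The Chernoff bound $\Pr(\kappa>3m/2)\le e^{-m/10}$ completes (2).

The real and imaginary parts of each coordinate of $w_iX_i$ lie in $[-2,2]$. Hoeffding's inequality and a union bound give (3). ∎

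### D.3 Proof of part (a)

Run Algorithm 1 with $m=\lceil128(k/\rho+\ell/\rho^2)\rceil$. Then $n=2m=O(\sqrt N\theta^2\ell^4)$, as required.

By Lemma D.1 and Cauchy's estimates, $P-\nabla\Psi$ is negligible on
$$U'=\{z:\|\mathrm{Re}\,z\|_\infty\le3,\ \|\mathrm{Im}\,z\|_\infty\le\rho/2\}.$$
In particular, $\|P\|_\infty\le2$ on $[-3,3]^N$.

*The output is always a probability vector.* Fix the sample and $\kappa\le2m$. Write $Y=x+\xi$, where $x=\mathbb E_wY\in[-2,2]^N$. Lemma D.2 gives $\|P(Y)\|_\infty\le2e^{k\|\xi\|_\infty}$. By Lemma D.3(3) and the choice of $m$,
$$\mathbb E\big[e^{k\|\xi\|_\infty}1_{\|\xi\|_\infty>\rho/2}\big]\le4N\sum_{j\ge1}e^{k(j+1)\rho/2-mj^2\rho^2/128}\le4N\sum_{j\ge1}e^{-j\ell}.$$
So the event $\|\xi\|_\infty>\rho/2$ has negligible probability and contributes negligibly to $Q_P$. The event $\kappa>2m$ also has negligible probability.

Outside these events $Y\in U'$, and by (4) the vector $\mathrm{Re}\,P(Y)$ is negligibly far from $\Delta_N$. The vector $Q_P$ is real and $\Delta_N$ is convex. Hence $\|Q_P-q\|_\infty\le\eta$ for some $q\in\Delta_N$.

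It follows that $\mathbf 1/N+\Pi Q_P=q+\Pi(Q_P-q)$ has entries at least $-2\eta$. The second term of (2) has entries at least $\varepsilon/(4N)\ge2\eta$. Thus $T\ge0$, and its entries sum to one.

*The mean is a gradient.* Let $W_a$ be the homogeneous parts of $W$, and put $W^*=W_0+\sum_{a\ge1}\gamma_{a-1}W_a$. Lemma D.3(2) gives $\mathbb EQ_P=\nabla W^*(\Pi\mu)$. Therefore $\mathbb ET=\nabla V(\mu)$ exactly, where
$$V(\mu)=\frac{\langle\mathbf 1,\mu\rangle}N+\Big(1-\frac\varepsilon2\Big)W^*(\Pi\mu)-\frac\varepsilon{8N}\|\Pi\mu\|_2^2.$$

*Concavity.* We have $|W|\le5$ on $[-3,3]^N$. Lemma D.2 gives $|W|\le5e^{2k}$ on the polydisc of radius $2$. Averaging over rotations gives the same bound for each $W_a$. On this polydisc, $|W^*-W|\le5ke^{2k-m/10}$, which is negligible.

By Cauchy's estimates, all first and second partial derivatives of $W^*-\Psi$ have absolute value at most $\eta$ on $[-1,1]^N$. Since $\Psi$ is concave, $\nabla^2W^*\preceq N\eta I=\frac\varepsilon{8N}I$ there. Consequently,
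$$\nabla^2V(\mu)=\Pi\Big[\Big(1-\frac\varepsilon2\Big)\nabla^2W^*(\Pi\mu)-\frac\varepsilon{4N}I\Big]\Pi\preceq0.$$

*Accuracy.* Since $\nabla\Psi(\Pi\mu)=\nabla\Psi(\mu)$, the vector $\mathbf 1/N+\Pi\nabla W^*(\Pi\mu)$ is within $2\eta$ of $\nabla\Psi(\mu)$ in each coordinate. The excess cost is at most $\varepsilon/4+2N\eta+\varepsilon/2\le\varepsilon$. ∎

### D.4 Proof of part (b)

In this part set $\rho=1/(4\theta)$, $k=\lceil C_1\log(N/(\varepsilon\delta))\rceil$ and $m=\lceil384k/\rho^2\rceil$. As in (4), when $\|\mathrm{Im}\,z\|_\infty\le2\rho$ the map $\nabla\Psi$ is holomorphic, its coordinates have modulus at most $1$, and its real part lies in $\Delta_N$.

Let $\hat\mu$ be the mean of $m$ examples. Let $P(\xi)$ be the Taylor polynomial of degree $k$ of $\xi\mapsto\nabla\Psi(\hat\mu+\xi)$. Cauchy's estimates give $\|P_a(\xi)\|_\infty\le(\|\xi\|_\infty/(2\rho))^a$. So the Taylor error is at most $2^{-k}$ when $\|\xi\|_\infty\le\rho$, and $\|P(\xi)\|_\infty\le2e^{k\|\xi\|_\infty/\rho}$ everywhere.

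Compute $Q_P$ from $2m$ fresh vectors $X_i=C_i-\hat\mu$. Let $T$ be a point of $\Delta_N$ nearest to $Q_P$ in the maximum norm.

By Hoeffding's inequality, $\|\hat\mu-\mu\|_\infty\le\rho/4$ except with probability $2Ne^{-k}$. Condition on such a $\hat\mu$. Lemma D.3(2) gives
$$\|\mathbb EQ_P-\nabla\Psi(\mu)\|_\infty\le2^{-k}+2e^{-m/10}.$$
For fixed $\kappa\le2m$, the mean of $Y$ over the fresh examples and $w$ has norm at most $\rho/2$. Lemma D.3(3) gives
$$\mathbb E\big[e^{k\|Y\|_\infty/\rho}1_{\|Y-\mathbb EY\|_\infty>\rho/2}\big]\le4N\sum_{j\ge1}e^{k(j+2)/2-3kj^2}\le8Ne^{-k}.$$
Outside this event, $\mathrm{Re}\,P(Y)$ is within $2^{-k}$ of $\Delta_N$. Distance to $\Delta_N$ is convex, so Lemma D.3(1) yields $\mathbb E\|T-Q_P\|_\infty=O(N2^{-k})$.

Altogether, $\|\mathbb ET-\nabla\Psi(\mu)\|_1=O(N^22^{-k})$. For large $C_1$ this is at most $\min\{\delta,\varepsilon/2\}$, which proves both guarantees. The sample size is $3m=O(\theta^2k)$. ∎

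## E. Proof of Corollary 4.4

*Finite classes.* Apply Theorem 4.3(a) with the rejectors as candidates. Put $\mu^k=(\mathcal E_k(r))_{r\in\mathcal R}$. Then
$$L_k(\lambda)=\Big\langle\mu^k,\nabla V\Big(\sum_i\lambda_i\mu^i\Big)\Big\rangle.$$
So $L$ is the gradient of the concave function $\lambda\mapsto V(\sum_i\lambda_i\mu^i)$.

*All rejectors on $d$ inputs.* Take $N=J+1$. Choose $B\ge1$ so that, for every $\varepsilon'\in[\varepsilon/2,1/2]$, the selector of accuracy $\varepsilon'$ needs at most $B/\varepsilon'^2$ examples. For Theorem 4.3(a), we can take $B=O(\sqrt J\log^6(J/\varepsilon))$.

Suppose input $x$ has probability $q_x$ and occurs $K_x$ times. If $K_x\ge4B$, run the selector on its examples with $\varepsilon'=\max\{\varepsilon/2,\sqrt{B/K_x}\}$. Otherwise choose a uniformly random agent. In both cases, the expected excess cost at $x$ is at most $\varepsilon/2+\sqrt{8B/(K_x+1)}$.

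Since $\mathbb E[1/(K_x+1)]\le1/(nq_x)$, the total excess risk is at most
$$\frac\varepsilon2+\sum_x\sqrt{\frac{8Bq_x}n}\le\frac\varepsilon2+\sqrt{\frac{8Bd}n}.$$
This is at most $\varepsilon$ when $n\ge32Bd/\varepsilon^2$. Conditional on the training inputs, the response has a concave potential, namely the $q_x$-weighted sum of the potentials at each input. The law of the inputs does not depend on $\lambda$, so averaging preserves this property.

With Theorem 4.3(b) instead, $B=O(\log^2(J+1)\log(J/(\varepsilon\delta)))$. Each $L_k$ is then within $\delta/2$ of a monotone response, so the learner is $\delta$-monotone. The better of the two learners matches Theorem 4.2 up to the stated factors. ∎

## F. Proof of Theorem 4.5

**Part (a).** Take an $\varepsilon$-net of $\Delta_M$ in the $\ell_1$ norm with $N\le(5/\varepsilon)^{M-1}$ points. Train the given learner at every net point, using one sample. This produces a list of rejectors that does not depend on $\lambda$. Select from the list by Theorem 4.3(a), using fresh examples weighted by $\lambda$.

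The response has a concave potential conditional on the list, and hence unconditionally. For $\lambda\ne0$, let $\lambda'$ be a net point within $\varepsilon$ of $\lambda/\|\lambda\|_1$. Replacing one of these weight vectors by the other changes the risk difference between any two rejectors by at most $\varepsilon$. The rejector trained at $\lambda'$ thus has expected excess risk at most $\varepsilon_0+\varepsilon$ at $\lambda$. Selection adds at most $\varepsilon$ and uses $\widetilde O(\sqrt N/\varepsilon^2)$ examples.

**Part (b).** Fix $n$, and suppose such learners exist for infinitely many $M$. We construct a $0$-invariant rule with excess risk at most $\varepsilon$. Lemma C.1 then gives $n\ge c\,d\sqrt J/\varepsilon^2$. Only finitely many $n$ lie below this bound, so $M_0$ exists.

*Tasks with equal means give equal outputs.* Suppose tasks $k\ne k'$ have the same conditional means under $\mathcal D$. Let $p_{x,j}(\lambda;\mathcal D)$ be the expected probability of choosing $j$ at $x$. Let $\mathcal D_s$ mix in, with probability $s$, an example at $x$ with $c^k=e_j$ and all other costs zero.

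Under $\mathcal D_s$ we have $L_k-L_{k'}=s\,p_{x,j}$. The law of demand at the weights $e_k$ and $e_{k'}$ gives
$$p_{x,j}(e_k;\mathcal D_s)\le p_{x,j}(e_{k'};\mathcal D_s).$$
Let $s\to0$. Both sides sum to one over $j$, so $p(e_k;\mathcal D)=p(e_{k'};\mathcal D)$.

*Hiding one task among many.* Inputs are uniform. A *type* specifies a distribution on $\{0,1\}^{\mathcal A}$ at each input. Fix a finite set $\mathcal T$ of types, and define a rule as follows. Choose $k$ uniformly from $\{1,\dots,M\}$ and use the given costs as task $k$. Draw the other tasks' types independently and uniformly from $\mathcal T$, and simulate their costs independently given the inputs. Run the learner at $\lambda=e_k$. This rule has excess risk at most $\varepsilon$ on every type.

To compute its expected output, draw all $M$ types uniformly from $\mathcal T$. Let $M_t$ count the tasks of type $t$. Let $p^*_t$ be the common value of $p(e_k;\mathcal D)$ over tasks with the same means as $t$, or a fixed default if there are none. The rule's expected output on type $t\in\mathcal T$ is
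$$\mathbb E\Big[\frac{|\mathcal T|M_t}M\,p^*_t\Big].$$
As $M\to\infty$, the factor $|\mathcal T|M_t/M$ tends to $1$ in $L^1$. So the expected outputs on two types in $\mathcal T$ with equal means differ by $o(1)$.

*Passing to the limit.* Rules on $n$ Boolean examples form a compact finite-dimensional set. Take a convergent subsequence as $M\to\infty$, and then another as $\mathcal T$ exhausts the rational types. The limit rule has excess risk at most $\varepsilon$. Its expected outputs agree on any two rational types with equal means.

Pairs of types with equal means form a rational polytope, in which rational points are dense. By continuity, the agreement extends to all such pairs. Finally, round costs in $[0,1]$ to Bernoulli variables with the same means before applying the rule. The result is the required $0$-invariant rule. ∎
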